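\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled,lined]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title[Algebraic programs in fixed dimension]{Algebraic programs in fixed dimension have quasi-polynomial complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study algebraic programs, whose objective and constraints are written with arithmetic operations and arbitrarily nested radicals. The usual reductions to polynomial programs either add a variable for each radical or pass to a defining polynomial of exponential degree. Both lead to exponential running times, even for a program in one variable. We show that this cost can be avoided if an exponentially small error is allowed. Let $B$ bound the length of the input, the number of bits of accuracy, and the logarithms of the intermediate values and of the reciprocals of the divisors and radicands. We give a deterministic algorithm that replaces any radical expression by a rational function of the original variables of degree $B^{O(\log B)}$, whatever the number and nesting depth of its radicals. An algebraic program in $n$ variables can therefore be solved to accuracy $2^{-B}$ in time $B^{O(n\log B)}$. Exponentials and logarithms are also allowed. We then show that both bounds are optimal up to the constant in the exponent, already for square roots. The degree bound is optimal unconditionally, and the time bound is optimal for every fixed $n\geq 1$ under the Exponential Time Hypothesis. The same construction gives expressions with square roots that have size $s$ and $s^{\Omega(\log s)}$ isolated real zeros.
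\end{abstract}

\maketitle

\section{Introduction}

This paper is about optimization problems of the form
\begin{equation}\label{eq:program}
	\min f(x) \qquad \text{s.t.} \qquad g_1(x) \bowtie_1 0, \ \ldots, \ g_m(x) \bowtie_m 0,
\end{equation}
in which $x\in\R^n$, each $\bowtie_i$ is one of $=,<,\leq,>,\geq$, and $f,g_1,\ldots,g_m$ are \textit{radical expressions}. These are built from variables and rational constants by the four arithmetic operations and rational powers. Following \citet{maaz}, we refer to \eqref{eq:program} as an \textit{algebraic program}.

Polynomial programs with a fixed number of variables can be solved in polynomial time. It is natural to ask how much of this survives when radicals are allowed. Is the difficulty of an algebraic program governed by its number of variables, or must each radical be paid for as if it were another variable? We answer this question for solutions of high precision. The radicals cost a quasi-polynomial amount, and this amount is necessary.

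\subsection{Related Literature}

A system of $q$ polynomial constraints of degree $D$ in $k$ variables can be solved with $(qD)^{O(k)}$ arithmetic operations \citep{renegar,basu}. The straightforward reformulation of \eqref{eq:program} names each radical by a new variable, so the number of radicals enters the exponent. \citet{maaz} use only one new variable for each expression, constrained by a defining polynomial and by inequalities that isolate the correct root, and they report large speedups on examples. However, a defining polynomial of $\sqrt{x+1}+\dots+\sqrt{x+k}$ has degree at least $2^k$, since it must vanish for every choice of signs of the roots. The worst case thus remains exponential. They name the growth of the degree, together with the number of cases to be distinguished, as obstacles to scaling their method.

Approximation schemes are known whose cost is polynomial in $1/\eps$, and hence exponential in the number of bits of accuracy. \citet{vigneron} treats sums of non-negative algebraic functions of constant description complexity in fixed dimension. \citet{bienstock} treat polynomial programs of bounded treewidth. This is relevant because naming every subexpression of \eqref{eq:program} gives a program of treewidth $n+O(1)$. Treewidth alone does not lead to high precision, as box-constrained quadratic programming is strongly NP-hard at treewidth two \citep{delpia}.

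A third approach is to approximate each radical separately. By a theorem of \citet{newman}, $\sqrt{y}$ is within $\eps$ of a rational function of degree $O(\log^2(1/\eps))$ on $[0,1]$. Substituting such approximations works well for bounded nesting depth, but the degree is exponential in the depth. \citet{telgarsky} carries this out for neural networks, and shows that exponential degree is necessary there; in a network, unlike in an expression, intermediate values can be reused. Similarly, Newton's iteration removes square roots from circuits with a polynomial increase in size \citep{tiwari,meiburg}, but it gives no useful bound on the degree. We know of no earlier subexponential bound for general nested expressions, on either the degree or the running time, even for $n=1$.

Finally, \citet{bklnz} prove that a linear combination of unnested radicals of univariate polynomials has only polynomially many isolated real zeros. We will see that nesting destroys this property.

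\subsection{Outline of the Idea}

We never approximate a radical by itself. Instead, we recover an expression by interpolation from the values of much smaller expressions.

\begin{example}
	Let $f=\sqrt{\tau(x)+\sqrt{g(x)-\sigma(x)}}$, where $g$, $\sigma$ and $\tau$ are themselves large expressions. Regard $f$ as a function of the value $a$ of $g$. This function has a singularity at $a=\sigma(x)$, which moves with $x$, so fixed interpolation nodes for $a$ are of little use. Instead, we prescribe constant values $c_k$ for the intermediate quantity $a-\sigma(x)$. The nodes and the values at them are then
	\[
		a_k=\sigma(x)+c_k, \qquad b_k=\sqrt{\tau(x)+\sqrt{c_k}}.
	\]
	These nodes follow the singularity. Moreover, $a_k$ and $b_k$ are again expressions, and neither contains $g$.
\end{example}

In general, we choose a subexpression $g$ containing about half of the occurrences of variables, and consider the path from $g$ to the root of $f$. Every operation on this path is injective as a function of its argument on the path. We can therefore prescribe a constant at any position, and compute backward to obtain a node and forward to obtain a value. Two tasks remain:

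\begin{enumerate}
	\item Show that for every $x$, some position and some constants from a short list make the interpolation converge geometrically, however long the path is.
	\item Select this position and these constants by a rational function of $x$.
\end{enumerate}

For the first task we use a bounded distortion argument of the kind familiar in one-dimensional dynamics \citep{demelo}. The use of a few analytic pieces with large complex neighborhoods is also in the spirit of \citet{cells}. For the second task we use inverse power weights, as in \citet{shepard}; see also \citet{beigel} for the simulation of logic by rational functions.

\subsubsection{Analogies with Arithmetic Expressions}

The splitting at $g$ comes from the theorem of \citet{brent} on the parallel evaluation of expressions without radicals. There, the dependence of $f$ on $g$ is fractional linear, so it is described by a bounded number of coefficients, and a recursion of logarithmic depth has polynomial cost. With radicals, no bounded number of coefficients suffices. We use polynomially many samples at each level, which is where the quasi-polynomial cost comes from.

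\subsubsection{Our Contributions}

Let $B$ bound the length of the input, the number of bits of accuracy, and the logarithmic condition parameter of Definition \ref{def:admissible}. Let $\lambda$, with $2\leq\lambda\leq B$, bound the number of occurrences of variables in each expression.

First, we approximate any radical expression to within $2^{-B}$ by one rational function of degree $B^{O(\log\lambda)}$ (Theorem \ref{thm:main}). Second, we reformulate \eqref{eq:program}, to the same accuracy, as a single polynomial program whose only new variable is the objective value, and solve it in time $B^{O(n\log\lambda)}$ (Theorem \ref{thm:program}). Third, we show that degree $B^{\Omega(\log\lambda)}$ is necessary (Theorem \ref{thm:degree}), and that under the Exponential Time Hypothesis, time $B^{\Omega(n\log B)}$ is necessary for every fixed $n$ (Theorem \ref{thm:eth}).

Throughout, $\log$ has base $2$, running times count bit operations, and implied constants are absolute.

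\section{Interpolating Along a Path of an Expression}

We start by fixing the form of the input.

\begin{definition}[Expression]
	An \emph{expression} is a rooted tree whose leaves are variables or rational constants and whose other nodes are \emph{gates}. A gate is one of $+,-,\times,\div$, a radical $y^\alpha$ with rational $\alpha>0$, or one of $\exp y$, $\ln y$ and $y_+=\max(y,0)$. A radical is defined when its \emph{radicand} $y$ is non-negative. The \emph{size} of an expression is its number of nodes. Its \emph{length} is the number of bits needed to write it, with constants and exponents in binary. A \emph{rational expression} is one that uses only $+,-,\times,\div$ and in which every divisor is positive on all of $\R^n$.
\end{definition}

Since an expression is a tree, a subexpression that is used twice is written twice. In particular, an integer power of a quantity that may be negative is written as a product. We will see at the end of Section \ref{sec:lower} that this convention is necessary.

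\begin{definition}[Admissible point]\label{def:admissible}
	A point $x$ is \emph{$B$-admissible} for an expression if, at $x$, every node is defined and has absolute value at most $2^B$, and every divisor, radicand and argument of $\ln$ has absolute value at least $2^{-B}$.
\end{definition}

Thus $B$ is the logarithm of a condition number, and admissible points may be exponentially close to singularities. Radicands that vanish are treated in Corollary \ref{cor:vanishing}.

The recursion will run on a slightly different class of expressions, in which every gate can be undone. For rational $\theta>0$, let $\ell_\theta(y)=y$ for $y\geq0$ and $\ell_\theta(y)=\theta y$ for $y<0$.

\begin{definition}[Invertible expression]
	An \emph{invertible expression} has gates $+$, $-$, $\times$, $\div$, $\exp$, $\ln$ and $\ell_\theta$. Its leaves are rational constants or \emph{variable leaves} $x_i+c$ with $c\in\Q$. A point $x$ is \emph{$B$-regular} for it if every node is defined at $x$ and has absolute value in $[2^{-B},2^B]$.
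\end{definition}

We will use the following standard error estimate several times.

\begin{lemma}\label{lem:stable}
	Let $x$ be $B$-admissible for an expression of size $s$ without radicals, in which gates $\ell_\theta$ with $\theta\leq 2^B$ are allowed. Put $\Lambda=2^{3B+4}$. Each gate is defined and $\Lambda$-Lipschitz, in the maximum norm, on the arguments within $2^{-B-1}$ of its arguments at $x$. If an error of at most $\xi$ is committed at each node and $(2\Lambda)^s\xi\leq2^{-B-1}$, then every node remains defined and changes by at most $(2\Lambda)^s\xi$.
\end{lemma}
\begin{proof}
	Differentiate each gate. The worst case is $a/b$, whose partial derivatives are bounded by $2^{B+1}$ and $2^{3B+3}$. The second statement follows by induction from the leaves.
\end{proof}

Now let $f$ be an invertible expression of size at most $s$, and let $g$ be a proper subexpression. Number the nodes on the path from the root of $g$ to the root of $f$ by \emph{positions} $0,\ldots,m$. A binary gate at a position $i\geq1$ has one argument off the path, which we call a \emph{side expression}.

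Fix a point $x$ at which all side expressions are defined and nonzero. The gate at position $i\geq 1$ then becomes a function $\varphi_i$ of one real variable. The table below lists the possibilities, with $\sigma$ the value of the side expression. Its last two columns apply when $y$ and $\varphi(y)$ are nonzero. The last column gives the number $w'$ for which $\varphi(y(1+w))=\varphi(y)(1+w')$, where $-1<w<1$.
\[
\begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l}
	\varphi(y) & \varphi^{-1}(y) & \mu=y\varphi'(y)/\varphi(y) & w' \\ \hline
	y\pm\sigma & y\mp\sigma & y/\varphi(y) & \mu w \\
	\sigma-y & \sigma-y & -y/\varphi(y) & \mu w \\
	\sigma y,\ y/\sigma,\ \ell_\theta(y) & y/\sigma,\ \sigma y,\ \ell_{1/\theta}(y) & 1 & \mu w \\
	\sigma/y & \sigma/y & -1 & \mu w/(1+w) \\
	\exp y & \ln y & y & \exp(\mu w)-1 \\
	\ln y & \exp y & 1/\varphi(y) & \mu\ln(1+w)
\end{array}
\]
Each $\varphi$ is a bijection from its domain onto the domain of $\varphi^{-1}$, and $\varphi^{-1}$ again appears in the first column.

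\begin{definition}[Trajectory]
	A \emph{trajectory} is a sequence $u=(u_0,\ldots,u_m)$ of nonzero reals with $u_i=\varphi_i(u_{i-1})$ for $1\leq i\leq m$. Let $\mu_i$ be the value of $\mu$ for $\varphi_i$ at $u_{i-1}$. The \emph{sensitivities} of $u$ relative to position $j$ are the nonzero numbers $\kappa_0,\ldots,\kappa_m$ determined by $\kappa_j=1$ and $\kappa_i=\mu_i\kappa_{i-1}$ for $1\leq i\leq m$.
\end{definition}

A trajectory is determined by any one of its entries. By the table, each $\kappa_i^{\pm1}$ is, up to a known sign, a product of at most $2s$ entries and reciprocals of entries.

The next lemma says that the whole path is nearly linear when it is viewed from a position of nearly maximal sensitivity. The radius on which this holds,
\[
	\eta=\frac{1}{400s},
\]
does not depend on the magnitudes of the entries or of the side expressions.

\begin{lemma}\label{lem:distortion}
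	Let $u$ be a trajectory whose sensitivities relative to some position satisfy $|\kappa_i|\leq4$ for all $i$, and let $l$ be any position. There are functions $w_0,\ldots,w_m$, holomorphic on a neighborhood of the disc $|t|\leq\eta$, such that $w_l(t)=\kappa_lt$ and, on this disc,
	\begin{equation}\label{eq:distortion}
		|w_i(t)-\kappa_it|\leq 32s|t|\cdot|\kappa_it|.
	\end{equation}
	In particular $|w_i(t)|\leq1.08|\kappa_it|<1/50$. For real $t$ in the disc, the numbers $u_i(1+w_i(t))$ form a trajectory.
\end{lemma}
\begin{proof}
	Starting from $w_l$, define the $w_i$ by the last column of the table. We use the gates $\varphi_i$ to move up the path, and their inverses, for which $\mu=1/\mu_i$, to move down. If $w$ is complex and $|w|,|\mu w|\leq1/2$, then each row of the table gives
	\[
		w'=\mu w(1+\vartheta) \quad\text{with}\quad |\vartheta|\leq2\max(|w|,|\mu w|).
	\]
	We claim that at distance $k$ from $l$, the value $w_i$ equals $\kappa_it$ times $k$ factors $1+\vartheta$ with $|\vartheta|\leq16|t|$. Such a product of factors differs from $1$ by at most $(1+16|t|)^s-1\leq32s|t|\leq0.08$. At the next step, $|w|$ and $|\mu w|$ are therefore both at most $8|t|$, and the claim follows by induction. This proves \eqref{eq:distortion} and holomorphy. For real $t$, all $w_i(t)$ lie in $(-1,1)$, so the table gives the last statement.
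\end{proof}

We can now interpolate the last entry of a trajectory as a function of the first.

\begin{lemma}\label{lem:interpolation}
	Let $u$ be a trajectory whose sensitivities relative to position $j$ satisfy $|\kappa_i|\leq4$ for all $i$. Let $d\geq8$ be an integer and $h=\eta/d^2$. For $k=0,\ldots,d$, there is a trajectory whose entry $j$ is $u_j(1+kh)$. Let $a_k$ and $b_k$ be its first and last entries, and for $a\in\R$ put
	\begin{equation}\label{eq:lagrange}
		y_k=\frac{a_k-a_0}{a_0\kappa_0h},\qquad y=\frac{a-a_0}{a_0\kappa_0h},\qquad I=\sum_{k=0}^d b_k\prod_{l\neq k}\frac{y-y_l}{y_k-y_l}.
	\end{equation}
	Then $|y_k-k|\leq0.08$. If $|y|\leq4$, there is a trajectory $u'$ with $u'_0=a$, and it satisfies $|u'_i/u_i-1|<1/50$ for all $i$ and $|u'_m-I|\leq4^{-d}|b_0|$.
\end{lemma}
\begin{proof}
	Lemma \ref{lem:distortion} with $l=j$ and $t=kh$ gives the trajectories, and shows that $|y_k-k|\leq32sd^2h=0.08$.

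	Next apply Lemma \ref{lem:distortion} with $l=0$. Taking $t=hy$ gives $u'$. The function $G(\zeta)=b_0(1+w_m(h\zeta))$ is holomorphic near the disc $|\zeta|\leq d^2$ and bounded by $2|b_0|$ on it. As a trajectory is determined by its first entry, $G(y_k)=b_k$ and $G(y)=u'_m$. Hermite's formula for the interpolation error reads
	\[
		G(y)-I=\frac{1}{2\pi \mathrm{i}}\oint_{|\zeta|=d^2}\frac{G(\zeta)}{\zeta-y}\prod_{k=0}^d\frac{y-y_k}{\zeta-y_k}\,d\zeta.
	\]
	Each factor of the product has modulus at most $(d+5)/(d^2-d-1)<1/4$, and $d^2/(d^2-4)\leq2$. Hence the error is at most $4|b_0|\cdot4^{-d-1}$.
\end{proof}

All the data in \eqref{eq:lagrange} are values of smaller expressions. For positions $j,i$ and a rational number $c\neq0$, let $E(j,c,i)$ be the invertible expression obtained from the leaf $c$ by applying $\varphi_{j+1},\ldots,\varphi_i$ if $i\geq j$, and $\varphi_j^{-1},\ldots,\varphi_{i+1}^{-1}$ if $i<j$, with the side expressions written out. It computes entry $i$ of the trajectory whose entry $j$ is $c$, when that trajectory exists. It has size at most $s$, contains each side expression at most once, and does not contain $g$.

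\section{Eliminating the Radicals of an Expression}

Lemma \ref{lem:interpolation} completes the first task. The right position and constant depend on $x$, and a wrong choice may give an arbitrarily large value. The following lemma lets us try all choices at once.

A \emph{candidate} is a rational expression together with a list of \emph{tests}, which are rational expressions that are non-negative on $\R^n$. The candidate \emph{passes} at $x$ if all its tests are at most $1$ there, and \emph{nearly passes} if they are all at most $2$.

\begin{lemma}[Selection]\label{lem:select}
	Let $L,M,N$ be positive integers. Consider a nonempty family of at most $N$ candidates $r_i$, each with at most $N-2$ tests $\gamma_{ik}$. Suppose that $|r_i|\leq2^M$ wherever $r_i$ nearly passes. Put $p=L+M+3+2\lceil\log N\rceil$ and
	\[
		\omega_i=\frac{1}{1+(2^{-M}r_i)^{2p}+\sum_k\gamma_{ik}^p},\qquad
		r=\frac{\sum_i\omega_ir_i}{\sum_i\omega_i},\qquad
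		\beta=\frac{1}{N\sum_i\omega_i}.
	\]
	If some candidate passes at $x$, then $\beta(x)\leq1$. If $\beta(x)\leq2$, then some candidate nearly passes at $x$, and $r(x)$ is within $2^{-L}$ of a convex combination of the values of the candidates that nearly pass.
\end{lemma}
\begin{proof}
	A candidate that passes has $\omega_i\geq1/N$, which proves the first statement.

	Suppose that $r_i$ does not nearly pass, and let $G>2$ be the maximum of its tests and $(2^{-M}r_i)^2$. Then $\omega_i\leq G^{-p}$ and $|r_i|\leq2^MG$, so
	\[
		\omega_i\leq2^{-p},\qquad \omega_i(|r_i|+2^M)\leq2^{M+2-p}.
	\]
	If $\beta\leq2$, then $\sum_i\omega_i\geq1/(2N)>N2^{-p}$, so some candidate nearly passes. Let $\bar r$ be the average of the nearly passing candidates with weights $\omega_i$. Then $|\bar r|\leq2^M$, and only the other candidates contribute to $\sum_i\omega_i(r_i-\bar r)$. Thus $|r-\bar r|\leq2N\cdot N2^{M+2-p}\leq2^{-L}$.
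\end{proof}

We call $(r,\beta)$ the \emph{selection} of the candidates with parameters $(L,M)$, taking $N$ as small as possible.

The recursion must tell us where its approximations can be trusted, so it will return such a pair. Let $\lambda(f)$ be the number of variable leaves of an invertible expression $f$. The \emph{level} $\nu(f)$ is $0$ if $\lambda(f)=0$ or $f$ is a leaf, and is $1+\lfloor\log_{3/2}\lambda(f)\rfloor$ otherwise.

\begin{definition}[Model]
	Put $B^+=B+2\nu(f)+1$. A \emph{$(B,L)$-model} of $f$ is a pair of rational expressions, an \emph{approximant} $r$ and an everywhere positive \emph{guard} $\beta$, such that for all $x\in\R^n$:
	\begin{enumerate}
		\item[(M1)] if $x$ is $B$-regular for $f$, then $\beta(x)\leq1$;
		\item[(M2)] if $\beta(x)\leq2$, then $x$ is $B^+$-regular for $f$ and $|r(x)-f(x)|\leq2^{-L}$.
	\end{enumerate}
\end{definition}

Suppose that $\nu(f)\geq1$. We define the \emph{splitting subexpression} $g$ as follows. If $\lambda(f)=1$, it is the variable leaf. Otherwise, we descend from the root, always to a child with the most variable leaves, and stop at the first $g$ with $\lambda(g)\leq2\lambda(f)/3$. Then $\lambda(g)>\lambda(f)/3$, so each $E(j,c,i)$ also has at most $2\lambda(f)/3$ variable leaves. In both cases, $g$ and all $E(j,c,i)$ have level less than $\nu(f)$.

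The construction is given in Algorithm \ref{algo:model}. There, $s$ is the size of the original input, and $C_0$ is a sufficiently large absolute integer constant.

\begin{algorithm}
	\caption{Compute a Model of an Invertible Expression}
	\label{algo:model}
	\KwIn{An invertible expression $f$ and positive integers $B,L$.}
	\KwOut{A $(B,L)$-model of $f$.}
	\BlankLine
	\SetKwFunction{Model}{Model}
	\SetKwProg{Fn}{Function}{:}{}
	\Fn{\Model{$f,B,L$}}{
		\If{$f$ has no variable leaf}{
			Evaluate $f$ numerically\;
			\Return $(r,1)$, with $r\in\Q$ and $|r-f|\leq2^{-L}$, if $(B+1)$-regularity is confirmed, or $(0,3)$ if $B$-regularity is refuted\;
		}
		\If{$f$ is a leaf}{
			\Return the selection, with parameters $(L,B+1)$, of the single candidate $f$ with tests $4^{-B}f^2$ and $4/(1+3\cdot4^Bf^2)$\;
		}
		$g\gets$ the splitting subexpression of $f$\;
		$d\gets L+B^++8$,\quad $h\gets\eta/d^2$,\quad $L'\gets C_0(L+sB^+)$,\quad $\xi\gets2^{-L'}$\;
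		$\mathcal{C}\gets\{\pm2^a(1+bh) : a,b\in\Z,\ |a|\leq B,\ 0\leq b<1/h\}$\;
		\ForEach{position $j$ and constant $c\in\mathcal{C}$}{
			Call \Model{$g,B+1,L'$}\;
			Call \Model{$E(j,c(1+kh),i),B+1,L'$} for $0\leq k\leq d$, $0\leq i\leq m$\;
			Form $\tilde\kappa_i,\tilde y_k,\tilde y,\tilde I$ from the formulas for the sensitivities and from \eqref{eq:lagrange}, with $u_j=c$ and $a=g$, substituting the approximants for $g$ and the entries, and using $t/(t^2+\xi)$ for the reciprocal of each entry $t$ and of each difference $t=\tilde y_k-\tilde y_l$\;
			Record the candidate $\tilde I$, whose tests are the guards from these calls, $(\tilde y/2)^2$, and $(\tilde\kappa_i/2)^2$ for $0\leq i\leq m$\;
		}
		\Return the selection of the candidates with parameters $(L+1,B^++1)$\;
	}
\end{algorithm}

\begin{theorem}\label{thm:model}
	Algorithm \ref{algo:model} returns a $(B,L)$-model of $f$. If $f$ has length at most $B$ and at most $\lambda$ variable leaves, where $\lambda\geq2$, and if $L\leq B$, then it runs in time $B^{O(\log\lambda)}$.
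\end{theorem}
\begin{proof}
	We use induction on the level. Suppose first that $f$ has no variable leaf and that its constants have at most $\tau$ bits. Evaluate it from the leaves with $O(L+s(B+\tau))$ bits. Stop as soon as a computed absolute value leaves $[\frac34 2^{-B},\frac32 2^B]$, an argument of $\ln$ is negative, or an argument of $\exp$ exceeds $B+1$. By Lemma \ref{lem:stable}, applied to the nodes evaluated so far, stopping refutes $B$-regularity, and finishing confirms $(B+1)$-regularity and gives the value to within $2^{-L}$. This takes polynomial time. If $f$ is a variable leaf, its candidate passes at all $B$-regular points and nearly passes only at $(B+1)$-regular points, so Lemma \ref{lem:select} applies.

	Now let $\nu(f)\geq1$. By Lemma \ref{lem:select}, it is enough to prove two claims:
	\begin{enumerate}
		\item[(a)] If a candidate nearly passes at $x$, then $x$ is $B^+$-regular for $f$ and $|\tilde I-f(x)|\leq2^{-L-1}$. In particular $|\tilde I|\leq2^{B^++1}$.
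		\item[(b)] If $x$ is $B$-regular for $f$, then some candidate passes at $x$.
	\end{enumerate}

	\emph{Accuracy of the data.} Suppose that all guards of the candidate $(j,c)$ are at most $2$ at $x$. The recursive calls have smaller level. So by (M2), the point $x$ is $(B^+-1)$-regular for $g$ and for every $E(j,c(1+kh),i)$, and their approximants have error at most $\xi$. Each side expression occurs in $E(j,c,0)$ or $E(j,c,m)$, so $x$ is $(B^+-1)$-regular for it too. It follows that for each $k$, the values of the $E(j,c(1+kh),i)$ form a trajectory. Let $u$ be the one with $k=0$.

	Every entry, and every reciprocal of an entry, is approximated with relative error $2^{O(B^+)}\xi$. The numbers $\kappa_i$ and $1/(a_0\kappa_0)$ are, up to sign, products of at most $2s+1$ such factors. Since $1/h=400sd^2$, we obtain
	\begin{equation}\label{eq:accuracy}
		|\tilde\kappa_i-\kappa_i|,\ |\tilde y_k-y_k|,\ |\tilde y-y|\ \leq\ 2^{O(d+sB^+)}\xi.
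	\end{equation}
	As $d=O(L+sB^+)$, the right side is less than $1/20$ when $C_0$ is large.

	\emph{Proof of} (a). The tests and \eqref{eq:accuracy} give $|\kappa_i|\leq4$ and $|y|\leq4$. Apply Lemma \ref{lem:interpolation} to $u$ with $a=g(x)$. It shows that all nodes on the path are defined at $x$, with values within a factor $2$ of the $u_i$. Hence $x$ is $B^+$-regular for $f$, and
	\[
		|f(x)-I|\leq4^{-d}2^{B^+}\leq2^{-L-2}.
	\]

	It remains to compare $I$ with $\tilde I$. Let each of $y,y_k,b_k$ move by at most $1/10$ in the complex plane. Then $|y-y_l|\leq l+5$ and $|y_k-y_l|\geq|k-l|/2$, so the $k$-th term of $I$ is bounded by
	\[
		2^{B^++1}\,\frac{2^d(d+5)!}{k!\,(d-k)!}\leq2^{B^++1}4^d(d+5)^5=2^{O(d)}.
	\]
	By Cauchy's estimates, $I$ is $2^{O(d)}$-Lipschitz on the polydisc of radius $1/20$. The modified reciprocals of the $\tilde y_k-\tilde y_l$ change each term by a relative amount of at most $4d\xi$. With \eqref{eq:accuracy}, this gives $|\tilde I-I|\leq2^{O(d+sB^+)}\xi$, which is at most $2^{-L-2}$ when $C_0$ is large.

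	\emph{Proof of} (b). The values of the nodes on the path at $x$ form a trajectory $u^*$. Changing the reference position multiplies all sensitivities by the same number. We can therefore choose $j$ so that the sensitivities of $u^*$ relative to $j$ are all at most $1$ in absolute value. Choose $c\in\mathcal{C}$ with $1\leq u_j^*/c\leq1+h$.

	For $0\leq k\leq d$ we have $c(1+kh)=u_j^*(1+t)$ with $|t|\leq dh\leq\eta$. By Lemma \ref{lem:distortion}, the trajectory with this entry at position $j$ exists, and its entries are within a factor $2$ of those of $u^*$. Each node of $E(j,c(1+kh),i)$ is one of these entries or a node of a side expression. So $x$ is $(B+1)$-regular for all these expressions, as well as for $g$, and all guards are at most $1$.

	For $k=0$ we have $|t|\leq h$, so the corresponding trajectory $u$ satisfies $|u_i/u_i^*-1|\leq2h$. Its sensitivities thus satisfy $|\kappa_i|\leq(1-2h)^{-2s}\leq1.1$. Apply Lemma \ref{lem:distortion} to $u$, with $l=j$ and $t=u_j^*/c-1\in[0,h]$. The resulting trajectory is $u^*$, whose first entry is $g(x)$, and therefore $|y|\leq1.08$. By \eqref{eq:accuracy}, the remaining tests are also at most $1$.

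	\emph{Running time.} The recursion has depth $\nu=\nu(f)$, which is $O(\log\lambda)$ and also $O(\log B)$. In a recursive call, the size remains at most $s$ and $B^+$ does not increase. The precision changes from $L$ to $C_0(L+sB^+)$, so it never exceeds $(2C_0)^\nu(L+sB^+)=B^{O(1)}$. All new constants therefore have $B^{O(1)}$ bits, and each call makes $B^{O(1)}$ recursive calls. Its output is obtained by substituting their outputs into a bounded number of nested sums, products and quotients, each with $B^{O(1)}$ terms. Thus each level multiplies the length of the output and the running time by $B^{O(1)}$.
\end{proof}

\begin{remark}
	It is essential that the precision grows only by a constant factor at each level. This is why we use nearly equally spaced nodes, for which interpolation of degree $d$ loses only $O(d)$ bits.
\end{remark}

Regularity is too strong a requirement for applications, since it excludes every point at which some subexpression vanishes. We remove it by a small family of perturbations, and obtain our main theorem.

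\begin{theorem}\label{thm:main}
	Let $f$ be an expression of length at most $B$ with at most $\lambda$ variable leaves, where $\lambda\geq2$. In time $B^{O(\log\lambda)}$, one can compute a rational expression $r$ such that
	\[
		|r(x)-f(x)|\leq2^{-B}\quad\text{for every $B$-admissible }x\in\R^n.
	\]
	In time $B^{O(n\log\lambda)}$, one can write $r=P/Q$, where $P,Q\in\Z[x_1,\ldots,x_n]$ have degree and coefficient length $B^{O(\log\lambda)}$, and $Q>0$ on $\R^n$.
\end{theorem}
\begin{proof}
	Let $x$ be any $B$-admissible point. None of the constructions below depends on it.

	\emph{Step 1.} Replace each radical $y^\alpha$ by $\exp(\alpha\ln y)$. This does not change the value at $x$, which is now $2B$-admissible. Then replace each $\exp y$ by $\exp((y+K)_+-K)$, where $K$ is a large constant multiple of $B^2$. This commits an error of at most $\exp(-K)$ at each such node. By Lemma \ref{lem:stable}, the resulting expression $f_1$ satisfies $|f_1(x)-f(x)|\leq2^{-B-2}$, and $x$ is $B_1$-admissible for it, for some $B_1=O(B)$ with $B_1\geq B$. It has size $s=O(B)$ and no radicals, and every argument of $\exp$ in it is at least $-K$.

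	\emph{Step 2.} Number the nodes of $f_1$ by $v=1,\ldots,s$, with children before parents. Put
	\[
		\Lambda=2^{3B_1+4},\qquad \Gamma=8\Lambda,\qquad t_v=\Gamma^{v-4s}.
	\]
	For $z\in[0,2s+1]$, define $f^z$ by making the following change at each node $v$, and leaving the other gates as they are:
	\begin{align*}
		\text{leaf } a&\ \longmapsto\ \text{leaf } a+zt_v, & a\pm b&\ \longmapsto\ (a+zt_v)\pm b,\\
		\ln a&\ \longmapsto\ \ln(a+zt_v), & a_+&\ \longmapsto\ \ell_{t_1}(a).
	\end{align*}
	For integer $z$, this is an invertible expression with as many variable leaves as $f$. Each change commits an error of at most $(2s+1)\Lambda t_s$. By Lemma \ref{lem:stable}, each node of $f_1$ moves by at most $(2\Lambda)^s(2s+1)\Lambda t_s\leq1/\Gamma$. In particular, the shifted arguments stay in the range where that lemma applies.

	We claim that $x$ is $O(B^3)$-regular for $f^z$ for some integer $z\in\{1,\ldots,2s+1\}$. First, the value at node $v$ is a $2\Lambda t_v$-Lipschitz function of $z$. Indeed, by induction its children have Lipschitz constant at most $2\Lambda t_{v-1}=t_v/4$, and the shift adds at most $t_v$ to this.

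	Call a node of $f^z$ \emph{critical} if it is a shifted leaf, a sum, a difference or a logarithm. There are at most $2s$ critical nodes. At each of them the shift $zt_v$ dominates the motion of the children, so the value increases with $z$, with difference quotients at least $2^{-B_1-2}t_1$. Its absolute value is therefore less than $2^{-B_1-3}t_1$ for at most one integer $z$. Choose $z\in\{1,\ldots,2s+1\}$ for which this happens at no critical node, and put
	\[
		\delta=\min\{2^{-B_1-3}t_1,\ \exp(-K-1)\}.
	\]
	The critical nodes, the constants $zt_v$ and the exponentials all have absolute value at least $\delta$. The other nodes are products, quotients and gates $\ell_{t_1}$. By induction, a node whose subtree has $q$ nodes has absolute value at least $\delta^q$. Since $\log(1/\delta)=O(B^2)$, the claim follows.

	\emph{Step 3.} Choose $B_2=O(B^3)$ larger than $B+2$, than the regularity parameter in the claim, and than the length of each $f^z$. By Theorem \ref{thm:model}, compute $(B_2,B_2)$-models $(r_z,\beta_z)$ of $f^z$ for $z=1,\ldots,2s+1$. Let $(r,\beta)$ be the selection, with parameters $(B_2,B_2+1)$, of the candidates $r_z$ with tests $\beta_z$. Some candidate passes at $x$, and every candidate that nearly passes is within $2^{-B_2}$ of $f^z(x)$. Hence
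	\[
		|r(x)-f(x)|\leq2\cdot2^{-B_2}+1/\Gamma+2^{-B-2}\leq2^{-B}.
	\]

	Finally, expand $r$ from the leaves as a fraction $P/Q$, without cancellation. All divisors are positive, so $Q$ stays positive. The quantities $\max(\deg P,\deg Q)$ and $\log(2\max(\|P\|_1,\|Q\|_1))$ are subadditive at each gate, where $\|\cdot\|_1$ is the sum of the absolute values of the coefficients. Both are therefore $B^{O(\log\lambda)}$. A polynomial of degree $D$ has at most $(D+1)^n$ terms, which gives the time bound.
\end{proof}

Radicands may also be allowed to vanish. For an expression $f$, let $\rho(f)$ be the maximum, over all paths from a leaf to the root, of the product of the numbers $\max(1,1/\alpha)$ over the radicals $y^\alpha$ on that path.

\begin{corollary}\label{cor:vanishing}
	If Definition \ref{def:admissible} is weakened to require only that radicands be non-negative, then Theorem \ref{thm:main} holds with $\rho(f)B$ as the base in its bounds on time, degree and coefficient length.
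\end{corollary}
\begin{proof}
	Replace each $y^\alpha$ by $(\delta+y_+)^\alpha$. Suppose that a radicand carries an error $\xi$, with $\xi+\delta\leq2^{-B}$. If $\alpha\leq1$, the radical has error at most $(\xi+\delta)^\alpha$. If $\alpha>1$, it has error at most $\Lambda(\xi+\delta)$, where $\Lambda=2^{3B+4}$, because $\alpha\leq2^B$ and $y^\alpha\leq2^B$ imply $\alpha(y+2^{-B})^{\alpha-1}\leq3\cdot4^B$. The other gates are $\Lambda$-Lipschitz as in Lemma \ref{lem:stable}. By induction, a subexpression $g$ of height $i$ has error at most $(2\Lambda)^i\delta^{1/\rho(g)}$. We can make all these bounds less than $2^{-B-1}$ with $\log(1/\delta)=O(\rho(f)B^2)$. Now apply Theorem \ref{thm:main} to the new expression, with a parameter of order $\rho(f)B^3$.
\end{proof}

For instance, if square roots are nested to depth $O(\log B)$, then the bounds of Theorem \ref{thm:main} hold with no positive lower bound on the radicands.

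\section{Reformulating and Solving an Algebraic Program}

We now apply Theorem \ref{thm:main} to \eqref{eq:program}. The feasible set may contain singular points, and near them our approximations carry no guarantee. We therefore approximate every subexpression, and use these approximations to keep the new program away from such points. We say that a constraint $g\bowtie0$ \emph{holds up to $\eps$} at $x$ if some number within $\eps$ of $g(x)$ satisfies it.

We use the following result \citep{renegar}, \citep[Chapter 13]{basu}. Given $q$ polynomial equations and inequalities in $k$ variables, of degree at most $D\geq2$ and with integer coefficients of at most $\tau$ bits, one can decide in time $(qD)^{O(k)}\tau^{O(1)}$ whether they have a real solution. If they do, one can compute a real algebraic solution in the same time, and approximate it to $L$ bits at a further cost of a factor $L^{O(1)}$.

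\begin{theorem}\label{thm:program}
	Let \eqref{eq:program} have total length at most $B$, with at most $\lambda$ variable leaves in each expression, where $\lambda\geq2$. Let $F$ be the set of feasible points that are $B$-admissible for all its expressions, and put $\eps=2^{-B}$. In time $B^{O(n\log\lambda)}$, one can construct a polynomial program $\min\{t : (x,t)\in S\}$ in $n+1$ variables, with $O(B)$ constraints of degree $B^{O(\log\lambda)}$, such that:
	\begin{enumerate}
		\item For every $x\in F$, there is a $t$ with $(x,t)\in S$.
		\item For every $(x,t)\in S$, all expressions in \eqref{eq:program} are defined at $x$, all constraints hold up to $\eps$, and $|t-f(x)|\leq\eps$.
	\end{enumerate}
	In the same time, one can either conclude that $F$ is empty, or find $\hat x\in\Q^n$ at which all expressions are defined, all constraints hold up to $\eps$, and $f(\hat x)\leq\inf_Ff+\eps$.
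\end{theorem}
\begin{proof}
	Write each radical as $\exp(\alpha\ln y)$ and put $B_1=2B$. At a point of $F$, the value $u_v$ of each node $v$ satisfies
	\begin{equation}\label{eq:conditions}
	\begin{aligned}
		|u_v|&\leq2^{B_1} &&\text{for all } v, \qquad& |u_v|&\geq2^{-B_1} &&\text{for divisors},\\
		u_v&\leq B_1 &&\text{for arguments of }\exp, \qquad& u_v&\geq2^{-B_1} &&\text{for arguments of }\ln.
	\end{aligned}
	\end{equation}
	Choose $B_2=O(B)$ larger than $2B_1+2$ and than the length of the rewritten program, and put $\xi=2^{-B_2}$. For each gate $v$, apply Theorem \ref{thm:main} with parameter $B_2$ to the subexpression at $v$, and call the result $r_v$. For a leaf, let $r_v$ be the leaf itself.

	The set $S$ is defined by three groups of constraints. The first is \eqref{eq:conditions}, with $r_v$ in place of $u_v$ and each bound relaxed by $\xi$. The second consists of $r_{g_i}\geq-\xi$ whenever $\bowtie_i$ is $\geq$, $>$ or $=$, and $r_{g_i}\leq\xi$ whenever $\bowtie_i$ is $\leq$, $<$ or $=$. The third is $t=r_f$. They become polynomial when we square the absolute values and clear the positive denominators. Statement (1) is immediate.

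	Let $(x,t)\in S$. We show by induction from the leaves that each $u_v$ is defined at $x$ and that $|u_v-r_v|\leq\xi$. This is clear for leaves. If it holds below a gate $v$, then the nodes below $v$ satisfy \eqref{eq:conditions} with each bound relaxed by $2\xi$. So $u_v$ is defined, and $|u_v|\leq2^{2B_1+2}$. Hence $x$ is $B_2$-admissible for the subexpression at $v$, and $|u_v-r_v|\leq\xi$. It follows that the constraints hold up to $3\xi$ and that $|t-f(x)|\leq\xi$, which proves (2).

	To solve the program, first test whether $S$ is empty. If it is, so is $F$. Otherwise $|t|\leq2^{B_1}+1$ on $S$, and $O(B)$ steps of bisection find a point of $S$ at which $t$ is within $\xi$ of its infimum. Round its coordinates to $O(B^2)$ bits to get $\hat x$. By Lemma \ref{lem:stable}, this changes each node by at most $\xi$. At $\hat x$, the constraints hold up to $4\xi$ and $f(\hat x)\leq\inf_Ff+4\xi$. Since $4\xi\leq\eps$, the theorem follows.
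\end{proof}

The reformulation needs no decomposition into connected components and no density assumption on the feasible set. Equality constraints are allowed.

\begin{remark}
	Suppose that the polynomial constraints of a program define a set on which the weaker condition of Corollary \ref{cor:vanishing} holds everywhere. An example is an objective containing $\sqrt{x_1-1}+\sqrt{x_2-1}$ on the box $[1,10]^2$. We can then keep these constraints exactly, and substitute the approximations from the corollary for the other expressions. The cost is $(\rho B)^{O(n\log\lambda)}$, where $\rho$ is the largest value of $\rho(\cdot)$ in the program.
\end{remark}

\section{Optimality of the Reformulation}\label{sec:lower}

One might expect the logarithm in the exponent to be an artifact of the recursion. We now show that it is not. In this section, a \emph{square root expression} is one whose gates are $+,-,\times,\div$ and square roots. All radicands will lie in $[1,2]$.

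An expression without radicals in which the variable occurs twice is a rational function of degree at most two. With square roots, two occurrences are enough to imitate any polynomial. We obtain this by composing many inverse Joukowski maps close to the identity, in the manner of Loewner's construction of slit maps.

\begin{lemma}\label{lem:two}
	Let $p\in\Q[y]$ have degree at most $d$, where $d\geq1$, and let $\eps=2^{-L}\leq1$. There is a square root expression $\Phi$ of size $O(d)$, with exactly two variable leaves, such that $|\Phi-p|\leq\eps$ on $[-2,2]$. It can be computed in time polynomial in $d$, $L$ and the length of $p$. Every point of $[-2,2]$ is $B$-admissible for it, with $B$ polynomial in the same quantities.
\end{lemma}
\begin{proof}
	For an integer $R\geq10(d+1)$, the product $\prod_{j=1}^{d+1}(1+y/(jR))^{-1}$ is within $4(d+1)/R$ of $1$ on $[-2,2]$. So we can choose $R$, of polynomial length, such that
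	\[
		\frac{p(y)}{\prod_{j=1}^{d+1}(1+y/(jR))}=\sum_{j=1}^{d+1}\frac{\omega_j}{y+jR}
	\]
	is within $\eps/3$ of $p$ there. The coefficients $\omega_j$ of this partial fraction expansion are rational. Choose rational $m_j>0$ with $\sum_j\bigl|m_j^2-|\omega_j|\bigr|\leq\eps/3$. Put $W=1+\sum_jm_j^2$, and choose a rational $\delta>0$ with $\delta^2W^2\leq\eps/100$. All these numbers can be found in polynomial time.

	For $0<h\leq1$ and $w\geq3$, consider
	\[
		S_h(w)=\frac h2+\frac{h}{\sqrt{1+2h/(w-h)}-1}=\frac{w+\sqrt{w^2-h^2}}{2}.
	\]
	In the first form, $w$ occurs once and the radicand lies in $[1,2]$. The second form shows that $S_h(w)$ is within $h^4/(4w^3)$ of $w-h^2/(4w)$. Put $J_j(y)=S_{2\delta m_j}(y+jR)-jR$, written in the first form. For $|y|\leq3$ we have $y+jR\geq17$, and hence
	\[
		\left|J_j(y)-y+\frac{\delta^2m_j^2}{y+jR}\right|\leq\delta^4m_j^4,\qquad |J_j(y)-y|\leq\delta^2m_j^2.
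	\]

	Let $A_+$ be the composition of the $J_j$ with $\omega_j\geq0$, and let $A_-$ be the composition of the others, an empty composition being $y$. Each has one variable leaf. If we start from $y\in[-2,2]$, all iterates stay within $\delta^2W\leq1$ of $y$. Replacing an iterate by $y$ in the $j$-th displacement therefore costs at most $\delta^4m_j^2W$. Summing these errors gives
	\[
		\left|\frac{A_-(y)-A_+(y)}{\delta^2}-\sum_{j}\frac{\pm m_j^2}{y+jR}\right|\leq2\delta^2W^2\leq\frac{\eps}{3},
	\]
	where the sign is $+$ exactly when $\omega_j\geq0$. So we take $\Phi=(A_--A_+)/\delta^2$. Its divisors are $\delta^2$, the numbers $w-h\geq1$, and the numbers $\sqrt{1+2h/(w-h)}-1\geq h/(2w)$. This gives the statement on admissibility.
\end{proof}

\begin{lemma}\label{lem:compose}
	Let $p_1,\ldots,p_k\in\Q[y]$ have degree at most $d$ and map $[-1,1]$ into itself, and let $\eps=2^{-L}\leq1$. There is a square root expression with $2^k$ variable leaves and size $O(2^kd)$ that is within $\eps$ of $p_k\circ\dots\circ p_1$ on $[-1,1]$. Its length, the time to compute it, and its admissibility parameter on $[-1,1]$ are polynomial in $2^k$, $d$, $L$ and the lengths of the $p_i$.
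\end{lemma}
\begin{proof}
	Let $K\geq1$ be a power of two, of polynomial length, that bounds all $|p_i'|$ on $[-2,2]$. Approximate each $p_i$ to within $\eps(2K)^{-k}$ by Lemma \ref{lem:two}, and compose the results. By induction, the error after $i$ steps is at most $\eps(2K)^{i-k}$, so all arguments stay in $[-2,2]$. Each step uses two copies of the previous expression and $O(d)$ further nodes.
\end{proof}

\subsection{The Degree}

Let $T_d$ be the Chebyshev polynomial, defined by $T_d(\cos\theta)=\cos d\theta$. Its coefficients have $O(d)$ bits, and $T_d\circ T_{d'}=T_{dd'}$.

\begin{theorem}\label{thm:degree}
	Let $k\geq1$, $\lambda=2^k$ and $d\geq\lambda$. There is a square root expression $f$ in one variable, with $\lambda$ variable leaves and size $O(\lambda d)$, and a number $B=d^{O(1)}$, such that:
	\begin{enumerate}
		\item The length of $f$ is at most $B$, and every point of $[-1,1]$ is $B$-admissible.
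		\item The function $f$ has at least $d^k$ isolated zeros in $[-1,1]$.
		\item Every rational function within $1/2$ of $f$ on $[-1,1]$ has degree at least $d^k=B^{\Omega(\log\lambda)}$.
	\end{enumerate}
\end{theorem}
\begin{proof}
	Apply Lemma \ref{lem:compose} with every $p_i=T_d$ and $\eps=1/4$. The composition $T_{d^k}$ takes the values $1$ and $-1$ alternately at $d^k+1$ points of $[-1,1]$. At these points $f$ is alternately at least $3/4$ and at most $-3/4$. So $f$, and every continuous function within $1/2$ of it, has at least $d^k$ zeros. The zeros of $f$ are isolated because $f$ is analytic on $[-1,1]$.
\end{proof}

Taking $d=\lambda$ gives an expression of size $s=O(4^k)$ with at least $2^{k^2}=s^{\Omega(\log s)}$ isolated zeros.

\begin{remark}
	A bounded number of new variables does not help. A subset of $[-1,1]$ that contains $\{f\geq0\}$ and is contained in $\{f\geq-1/2\}$ has at least $d^k/2$ connected components. A set defined by $q$ polynomial constraints of degree at most $D\geq2$ in a bounded number of variables has $(qD)^{O(1)}$ components \citep[Chapter 7]{basu}, and so does its projection. Any such reformulation of the constraint $f\geq0$ therefore has $qD\geq B^{\Omega(\log\lambda)}$, with constants depending on the number of variables.
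\end{remark}

\subsection{The Running Time}

The Exponential Time Hypothesis (ETH) of \citet{eth} states that, for some $\delta>0$, satisfiability of 3-CNF formulas in $V$ variables cannot be decided in time $O(2^{\delta V})$.

The \emph{gap problem in dimension $n$} is as follows. We are given a square root expression $f$ in $n$ variables and a bound $B$ on its length, written in unary. We are promised that every point of $[-1,1]^n$ is $B$-admissible, and that the minimum of $f$ on this cube is either at most $0$ or at least $1$. We must decide which case holds. Theorem \ref{thm:program} solves this problem in time $B^{O(n\log B)}$. Indeed, if we apply it with a parameter of order $B^2$, then by Lemma \ref{lem:stable} the tolerance in the constraints has a negligible effect on $f$.

\begin{theorem}\label{thm:eth}
	Assume ETH. There is a constant $c>0$ such that, for every $n\geq1$, the gap problem in dimension $n$ cannot be solved in time $O(B^{cn\log B})$.
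\end{theorem}
\begin{proof}
	Fix $n$. Consider a formula with $V\geq n$ variables and $M\leq8V^3$ distinct clauses of three literals each. Put $k=\lceil\sqrt{V/n}\rceil$, so that $V\leq nk^2\leq4V$. Label the Boolean variables by distinct pairs $(i,j)$ with $1\leq i\leq n$ and $0\leq j<k^2$. At a point $x\in[-1,1]^n$, give the variable $(i,j)$ the \emph{score} $T_{4^j}(x_i)$, and give its negation the opposite score.

	The polynomial $T_4$ maps both $[1/\sqrt2,1]$ and $[-1,-1/\sqrt2]$ onto $[-1,1]$. By choosing preimages successively, we find for every truth assignment a point at which all true literals have score at least $1/2$.

	Choose an integer $e=O(\log(2M))$ with $M(3/4)^e\leq1/32$, and put
	\[
		q(y)=\sum_{l=e+1}^{2e+1}\binom{2e+1}{l}\left(\frac{1-y}{2}\right)^l\left(\frac{1+y}{2}\right)^{2e+1-l}.
	\]
	This is the probability of a majority of heads in $2e+1$ tosses of a coin with bias $(1-y)/2$. So $0\leq q\leq1$ on $[-1,1]$, and $q\geq1/2$ on $[-1,0]$. On $[1/2,1]$ we have $q\leq4^e(3/16)^e=(3/4)^e$. Define
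	\[
		H(x)=\sum_{\text{clauses}}\ \prod_{\text{literals}}q(\text{score of the literal at }x).
	\]
	If the formula is satisfiable, then $\min H\leq1/32$. Suppose that it is not. At any $x$, declare a variable true when its score is positive. Some clause is then false, so its three scores are at most $0$, and $H(x)\geq1/8$.

	Write $j=ak+b$ with $0\leq a,b<k$. The function $q(\pm T_{4^j}(x_i))$ is a composition of at most $k+1$ polynomials, namely $a$ copies of $T_{4^k}$, then $T_{4^b}$, and then $q(\pm y)$. By Lemma \ref{lem:compose}, approximate each such function to within $1/(400M)$. The resulting expression $\tilde H$ is within $1/32$ of $H$. Therefore $f=32\tilde H-2$ has minimum at most $0$ if the formula is satisfiable, and at least $1$ otherwise.

	The length of $f$, its admissibility parameter and the time to construct it are all $(2^kV)^{O(1)}$. For fixed $n$ and large $V$ we have $V\leq nk^2\leq2^k$, so they are at most $B=2^{Ck}$ for an absolute constant $C$. An algorithm with running time $O(B^{cn\log B})$ would then decide satisfiability in time
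	\[
		2^{Ck}+O\bigl(2^{cC^2nk^2}\bigr)=O\bigl(2^{4cC^2V}\bigr).
	\]
	For $c=\delta/(4C^2)$, this contradicts ETH.
\end{proof}

Under ETH, the gap problem in each fixed dimension is thus not solvable in polynomial time. Nor is it NP-hard, since Theorem \ref{thm:program} would then give a quasi-polynomial algorithm for satisfiability.

\begin{remark}
	The identity $T_4(y)=2(2y^2-1)^2-1$ explains our convention on powers. If subexpressions could be shared, or if a quantity of either sign could be squared by a single gate, then $T_{4^j}$ would have size $O(j)$. The function $H$ would have polynomial size, and the problem would be NP-hard for $n=1$. Hardness of this kind for succinctly written univariate polynomials goes back to \citet{plaisted}.
\end{remark}

\section{Discussion and Conclusion}

We have shown that, for solutions of high precision, the radicals of an algebraic program require neither new variables nor exponential degree. They can be removed at quasi-polynomial cost. Up to the constant in the exponent, this cost is optimal for the degree and, under ETH, for the running time. The large degree of a defining polynomial comes from the many conjugate branches that it must describe. Our method works only with the real branch that was written down, and uses the fact that each gate is injective in each argument.

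The method has three limitations. First, the constants in the exponents are large and we have not implemented it. We make no claim that it competes with the exact reformulations on small instances. Second, the optimum is compared only with admissible points, or with the larger set of points in Corollary \ref{cor:vanishing} at a cost depending on $\rho$. Removing all such dependence would require deciding exact signs. For example, let $a$ be a sum of square roots of integers minus an integer. By the standard separation bound, linearly many further square roots applied to $a+\sqrt{a\times a}$ give a number that is $0$ if $a\leq0$ and at least $1/2$ otherwise. This is the sum of square roots problem \citep{allender}, which involves no variables and which we do not address. Third, we have treated only algebraic functions that are written with radicals. It would be interesting to know whether the same bounds hold when a gate may return a simple real root of a polynomial whose coefficients are its arguments.

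\end{document}
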